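# Convergence and optimality of Recursive PCA in large networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive PCA trains a linear recurrent network with Oja's rule, so that the covariance being analysed depends on the weights being learned. Simulations have suggested that learning always converges, and that poor solutions fade as the network grows. We show that the first statement is false: three neurons with a scalar input may oscillate for ever. Large networks behave differently. For every gain below one and every scalar stationary input with a nonzero linear prediction error, a large enough network has a single solution, up to rotation, and the averaged dynamics reach it from every admissible initial state. As the network grows, this solution becomes as accurate as the best linear code of the entire discounted past. Its error, its forgetting curve and its recurrent spectrum have explicit limits.

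*Keywords:* Recursive PCA; Hebbian learning; Recurrent neural network; Global convergence; Temporal context

## 1. Introduction

A change in the weights of a recurrent network affects all of its later states. Gradient methods account for this by propagating errors through time. A Hebbian synapse sees only present activities, and it is not clear what it can achieve without that information.

Voegtlin (2005) proposed a model in which the question is precise. In Recursive PCA, the rule of Oja (1989) compresses the current input together with the previous state, the latter being scaled by a gain. Voegtlin observed convergence at all gains, and saw multiple attractors fade in larger networks. He also showed that the rule does not descend the true reconstruction error. His convergence theorem concerns an idealized procedure at small gain, and he left the behaviour of the rule itself open.

Global convergence is known for Oja's flow with a fixed matrix (Tsuzuki & Ohki, 2025; Yan, Helmke, & Moore, 1994), and for a Hebbian/anti-Hebbian network with a fixed input covariance (Lipshutz & Lipshutz, 2026). These results do not cover a covariance that moves with the weights. Sperduti (2006) computed exact recursive encoders for finite data sets, by off-line eigenanalysis. Other studies of linear recurrent networks concern gradient descent (Bordelon, Cotler, Pehlevan, & Zavatone-Veth, 2025).

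In this paper, we show that network size decides the matter. For a scalar input and any gain below one, a large network converges globally (Section 3). It loses nothing, asymptotically, against PCA of the whole past (Section 4), and its error has no spurious local minimum (Section 5). A small network need not converge (Section 6).

We borrow the description of orthonormal networks by all-pass filters from system theory (Heuberger, Van den Hof, & Wahlberg, 2005), and the idea of an average Lyapunov function from Hutson (1984). The error of the best linear code is governed by singular numbers of a Hardy space embedding, whose asymptotics go back to Parfenov (1982, 1984); see also Fisher and Micchelli (1980). What is new on that point is that a local rule attains the bound. Uniqueness at large degree has an analogue in rational approximation (Baratchart & Yattselev, 2009).

## 2. The network and its learning dynamics

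Let $(x_t)$ be a real, zero-mean, stationary series of finite variance. Fix a gain $0<\alpha<1$ and put $r=\sqrt\alpha$. A network of $m$ neurons has weights $W=[b,A]\in\mathbb R^{m\times(m+1)}$ and state

$$y_t=bx_t+rAy_{t-1}=Wz_t,\qquad z_t=(x_t,\,ry_{t-1}).\tag{1}$$

Oja's rule with learning rate $\eta_t$ is

$$W\leftarrow W+\eta_t\,y_t(z_t-W^Ty_t)^T.\tag{2}$$

For fixed weights of operator norm $\|W\|<1/r$, let $\Sigma(W)$ be the stationary covariance of $z_t$. Averaging (2) gives

$$\dot W=W\,\Sigma(W)\,(I-W^TW),\tag{3}$$

where the dot refers to the learning time $\tau$. Writing $\langle\cdot\rangle$ for expectation, the *objective error* is $E(W)=\langle|z_t-W^TWz_t|^2\rangle$.

**Definition** (Voegtlin, 2005). A *solution of Recursive PCA* is a matrix $W$ whose rows are orthonormal and span an $m$-dimensional subspace of highest variance for $\Sigma(W)$.

For orthogonal $Q$, the network $[Qb,QAQ^T]$ is called a *rotation* of $W$. It has the same error and the same dynamics.

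Let $\mu=f\,d\theta+\mu_s$ be the spectral measure of the input on the unit circle $\mathbb T$, where $d\theta$ is normalized arc length and $\mu_s$ is singular. The error of the best linear prediction of $x_t$ from its past is

$$\sigma^2=\exp\int\log f\,d\theta .$$

Throughout, we assume that the input is *nondeterministic*, that is, $\sigma^2>0$. Periodic components and long-range correlations are allowed. Adding any amount of independent white noise to a stationary series makes it nondeterministic.

## 3. Convergence in large networks

Call $W$ *admissible* if $\|W\|<1/r$ and the network is controllable:

$$D(W)=\det[b,Ab,\dots,A^{m-1}b]\neq0 .$$

Almost every matrix in the ball is admissible. Controllability is necessary, since the set $D=0$ is invariant and contains no solution.

**Theorem 1.** *For every gain $0<\alpha<1$ and every nondeterministic input, there are $m_0$ and $c>0$ such that the following holds for all $m\ge m_0$.*

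*(a) Recursive PCA has a solution $W_m=[b_m,A_m]$, unique up to rotation.*

*(b) From every admissible initial value, the trajectory of (3) converges to a rotation of $W_m$. Its distance to the limit is $O(e^{-c\alpha^m\tau})$.*

*(c) Suppose that the input is also strictly stationary, bounded and ergodic. Start (2) from an admissible matrix and a zero state, with $\eta_t=1/(t+t_0)$. For almost every input sequence, and all sufficiently large $t_0$, the distance from the weights to the set of solutions tends to zero.*

**Proof.** See Appendix A. □

The proof follows the course of learning. The growth of $D$ first forces the error to become small. A small error then decreases, except in narrow bands around the levels $\sigma^2\alpha^k$. A network that lingers in band $k$ is effectively using $k$ neurons, and if $k<m$ the others are recruited. In the last band, all trajectories approach each other.

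## 4. Representing temporal context

### 4.1. The best possible code

The network recalls $x_{t-k}$ by applying its transposed weights repeatedly, which gives $\bar x_{t-k}=r^{-k}(A^kb)^Ty_t$. The error at lag $k$ and the *contextual error* are

$$e_k=\langle|x_{t-k}-\bar x_{t-k}|^2\rangle,\qquad E_\alpha=\sum_{k\ge0}\alpha^ke_k .$$

For a solution, $E=(1-\alpha)E_\alpha$ (Voegtlin, 2005, Theorem 2).

Now consider an encoder that reads the entire past at every step, keeps $m$ numbers, and is followed by any linear decoder. Its least possible contextual error, $E_m^*$, is achieved by PCA of the infinite vector $(r^kx_{t-k})_{k\ge0}$. If $\lambda_0\ge\lambda_1\ge\dots$ are the eigenvalues of the covariance $\mathcal C$ of this vector, then $E_m^*=\sum_{k\ge m}\lambda_k$.

### 4.2. What the network learns

Write $f=\sigma^2|h|^2$, where $h$ is the outer (minimum-phase) factor with $h(0)=1$. Define

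$$\Pi(\zeta)=\prod_{j\ge0}h(\alpha^j\zeta),\qquad w(\zeta)=\frac{\Pi(r\zeta)}{\Pi(r/\zeta)}=\sum_{l\in\mathbb Z}w_l\zeta^l .$$

**Theorem 2.** *As $m\to\infty$, the learned network $W_m$ has the following properties.*

*(a) $E(W_m)/\alpha^m\to\sigma^2$, and $E_\alpha(W_m)/E_m^*\to1$.*

*(b) For every integer $j$,*

$$e_{m+j}\to\sigma^2\sum_{l\le j}\alpha^{-l}w_l^2 .$$

*(c) $\det(I-\zeta A_m)\to1/\Pi(r\zeta)$, uniformly for $|\zeta|\le1$. In particular, for $j\ge1$,*

$$\operatorname{tr}A_m^j\to\frac{j}{r^{-j}-r^j}\int\xi^{-j}\log f(\xi)\,d\theta .$$

**Proof.** See Appendix B. □

A delay line has $E=\alpha^m\operatorname{var}(x)$. By (a), learning replaces the variance with the prediction error, and no linear code does better asymptotically.

The curve in (b) rises from $0$ to $\int f\,d\theta$. For white noise, $w=1$ and the curve is a step. Correlations spread the step over neighbouring lags. These are the two shapes seen in Fig. 1 of Voegtlin (2005). By (c), the limiting recurrent spectrum determines $f$ up to scale.

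## 5. Local minima

The error landscape is a separate matter, since (3) does not descend $E$. Size simplifies it too.

**Theorem 3.** *(a) For all large $m$, the restriction of $E$ to matrices with orthonormal rows has exactly one local minimum, up to rotation.*

*(b) Let the input have any fixed dimension $n$, with a nonsingular covariance of one-step linear prediction errors. Along any sequence of solutions whose sizes $m$ tend to infinity, $E_\alpha/E_m^*\to1$.*

**Proof.** See Appendix C. □

## 6. Small networks

The condition on size in Theorem 1 cannot be removed.

**Theorem 4.** *There are a gain $\alpha<1$ and a bounded ergodic scalar input, with a positive rational spectral density, such that for $m=3$ the dynamics (3) fail to converge on a nonempty open set of admissible initial weights. On this set, the eigenvalues of $A$ approach a nonconstant periodic orbit.*

**Proof.** See Appendix D. □

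## 7. Conclusion

Oja's rule ignores the effect of the weights on its own data. In a small network this can prevent convergence. In a large network with a scalar input, the cost vanishes asymptotically, whatever the gain below one.

Our proof gives no explicit value of $m_0$. For vector inputs, we have proved optimality of solutions, but have not treated their existence or the learning dynamics.

## Appendix A. Proof of Theorem 1

### A.1. Notations

Rescale the input and the learning time so that $\sigma=1$. Unless stated otherwise, the constants $c,C$ and those in $O(\cdot)$ depend only on $\alpha$ and $\mu$, and not on $m$.

For functions, $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\mathbb T,d\theta)$. Let $H^2$ be the space of power series with real square-summable coefficients, and put $u_\alpha(\zeta)=u(\alpha\zeta)$. Let $\nu$ be the image of $\mu$ under $\xi\mapsto\omega=r\xi$, so that $\bar\omega=\alpha/\omega$. A function $u=\sum u_j\zeta^j$ represents the signal $\sum u_jr^jx_{t-j}$. Two such signals have covariance

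$$(u,v)_\nu=\int u\bar v\,d\nu=(\mathcal Cu,v).$$

Thus $F=(I-\zeta A)^{-1}b$ represents $y_t$, and $Z=(1,\zeta F)$ represents $z_t$. Let $S$ be the covariance of $y_t$, and put

$$q(\zeta)=\det(\zeta I-A),\qquad p(\zeta)=\det(I-\zeta A).$$

Call $W$ *lossless* if $WW^T=I$ and $D\ne0$. Complete it to an orthogonal matrix $U$ with a last row $(\ell_0,\ell^T)$. Then $\Theta=\ell_0+\zeta\ell^TF$ represents the discarded component $s_t$ of $z_t$. We use the following classical facts (Heuberger et al., 2005).

- The zeros of $q$ lie in the open unit disc. With a suitable sign of the last row, $\Theta$ is the Blaschke product $q/p$.
- The components of $F$ are an orthonormal basis of $K=\{X/p:\deg X<m\}=H^2\ominus\Theta H^2$.
- The polynomial $q$ determines $W$ up to rotation. Every real monic $q$ with zeros in the open disc occurs, and $W$ can be chosen to depend smoothly on it.

Put

$$d\rho=|\Theta|^2d\nu,\qquad g=\int F\bar\Theta\,d\nu,\qquad G=g^TF,\qquad\gamma=\zeta\,\ell^T(I-\zeta A)^{-1}g .$$

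Then $E=\int d\rho$, and $G$ is the projection of $\mathcal C\Theta$ on $K$. The identity $U^T(F,\Theta)=Z$ gives $G=\Theta\bar\gamma$ on $\mathbb T$, so $\|\gamma\|=\|G\|=|g|$.

Eq. (3) reads $\dot W=g\,(\ell_0,\ell^T)$. Differentiating $p$, and using $q=\zeta^m\bar p$ on $\mathbb T$, yields

$$\dot p=-\gamma p,\qquad\dot q=-Gp,\qquad\dot\Theta=\gamma\Theta-G.\tag{A1}$$

This is an autonomous equation for $q$. By the resolvent identity,

$$\gamma(\zeta)=\zeta\int\frac{\Theta(\omega)-\Theta(\zeta)}{\omega-\zeta}\,\overline{\Theta(\omega)}\,d\nu(\omega).\tag{A2}$$

Finally, let $\phi(\zeta)=p(\zeta/r)$ and $\psi=\phi/\phi_\alpha$. For $\xi\in\mathbb T$, we have $q(r\xi)=(r\xi)^m\overline{\phi(\xi)}$ and $p(r\xi)=\phi_\alpha(\xi)$. Since $\psi h\in H^2$ equals $1$ at the origin,

$$E=\alpha^m\int|\psi|^2d\mu=\alpha^m\Big(1+\|\psi h-1\|^2+\int|\psi|^2d\mu_s\Big)\ge\alpha^m.\tag{A3}$$

### A.2. Silent neurons

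Call $W$ *split* if, after a rotation, $b=(b_1,0)$ and $A=\operatorname{diag}(A_1,A_2)$, with $[b_1,A_1]$ lossless. The neurons of the second block are silent. Eq. (3) leaves $A_2$ fixed and acts on the lossless part alone, which also determines $E$. For split matrices, $\Theta,\rho,g,\gamma$ refer to that part. If it is empty, $\Theta=1$.

**Lemma 1.** *On the ball $\|W\|<1/r$, we have $\dot D=JD$, with $J$ continuous. For split $W$,*

$$J=\sum_{a\in\operatorname{sp}A_1}\operatorname{Re}\int\frac{a\,d\rho}{a-\omega}+\sum_{a\in\operatorname{sp}A_2}\operatorname{Re}\int\frac{d\rho}{1-a\omega},\tag{A4}$$

*where eigenvalues are counted with multiplicity. A term of the first sum equals $-\operatorname{Re}\gamma(a)$. Every term is at least $E/2$, except possibly those of the first sum with $|a|<r$. Moreover, $J\ge mE/2-C$.*

**Proof.** Write $(I-W^TW)Z=v=(v_0,v_1)$ and $T=(I-\omega A)^{-1}$. Then $\dot W=\int Fv^*d\nu$. For fixed $\omega$, differentiate the polynomial $D$ in the direction $\delta b=F\bar v_0$, $\delta A=Fv_1^*$, using

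$$D(b,A)=\det(I-\omega A)\,D(F,A).$$

The first factor has logarithmic derivative $-\omega v_1^*TF$. Adding a multiple of $Fv_1^*$ to the second argument of $D(F,A)$ has no effect, by column operations. Also $\delta F=(v^*Z)TF$, and $T$ commutes with $A$. Hence

$$J=\int\big[(v^*Z)\operatorname{tr}T-\omega\,v_1^*TF\big]\,d\nu .$$

For split $W$, we have $v=(\ell_0,\ell,0)\Theta$, so the integrand is $|\Theta|^2\operatorname{tr}T-\omega\Theta'\bar\Theta$. Expanding $\Theta'/\Theta$ in partial fractions gives (A4), and (A2) identifies its first terms.

The bounds $E/2$ follow from

$$\operatorname{Re}\frac1{1-a\omega}>\frac12,\qquad\operatorname{Re}\frac a{a-\omega}=\frac12+\frac{|a|^2-\alpha}{2|a-\omega|^2}.\tag{A5}$$

Suppose that $l$ zeros of $\Theta$ satisfy $|a|<r$. On $|\omega|=r$, each of their Blaschke factors has modulus at most $\kappa=2r/(1+\alpha)<1$. So $|\Theta(\omega)/(\omega-a)|\le\kappa^{l-1}/(1-\alpha)$ for each of them. Their terms together fall short of $lE/2$ by at most $Cl\kappa^{2l}$, which is bounded in $l$. □

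**Lemma 2.** *A trajectory with admissible initial value exists for all $\tau\ge0$, and its limit set $\Omega$ consists of split matrices.*

**Proof.** The matrix $\Delta=I-WW^T$ satisfies

$$\dot\Delta=-S\Delta-\Delta S.\tag{A6}$$

Thus $\Delta(\tau)=\Phi\Delta(0)\Phi^T$ for a contraction $\Phi$. The singular values of $W$ therefore stay in the smallest interval containing $1$ and their initial values. Controllability implies full rank, so this is a compact subinterval of $(0,1/r)$.

The derivative of $\operatorname{tr}\Delta^2$ is $-4\operatorname{tr}(\Delta S\Delta)$. By LaSalle's principle, $\Delta S=0$ on $\Omega$. Since $\nu$ has infinite support, the range of $S$ is the span of the vectors $A^jb$. In an adapted orthonormal basis,

$$W=\begin{pmatrix}b_1&A_1&A_{12}\\0&0&A_2\end{pmatrix},$$

where $[b_1,A_1]$ is controllable, and $A_2$ is invertible by full rank. Now $\Delta S=0$ says that the upper rows are orthonormal and that $A_2A_{12}^T=0$. Hence $A_{12}=0$. □

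The last step also shows that every matrix with orthonormal rows is split.

### A.3. Speed of the error

Let $\Gamma(\zeta)=\sum_{j\ge1}\zeta^j\int\bar\omega^jd\rho$, so that $\|\Gamma\|\le CE$. For $u\in H^2$, we have $(\mathcal C\Theta,\Theta u)=\int\bar u\,d\rho=(E+\Gamma,u)$. Therefore

$$\mathcal C\Theta=G+(E+\Gamma)\Theta.\tag{A7}$$

**Lemma 3.** *For every $\varepsilon>0$ there is $E_0>0$ such that every lossless network with $E\le E_0$, of any size, satisfies*

$$\|\Gamma-\gamma_\alpha\|\le\varepsilon(E+|g|),\qquad\dot E\le-(1-\alpha)\big(|g|^2-\varepsilon^2E^2\big).$$

**Proof.** Evaluating (A2) at $\alpha\zeta$ gives

$$\Gamma-\gamma_\alpha=\Theta_\alpha\sum_{j\ge1}r^j\langle x_{t+j}s_t\rangle\,\zeta^j .$$

Since $\|h(\zeta)\Theta(r\zeta)\|^2\le E$ and $h$ has no zero in the disc, $|\Theta_\alpha|\le C\sqrt E$ on $\mathbb T$.

Fix $\varepsilon'>0$. The projection of $x_{t+j}$ on the closed span of $x_t,x_{t-1},\dots$ is within $\varepsilon'$ of a signal represented by a polynomial $u$. This polynomial does not depend on the network, and

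$$|\langle x_{t+j}s_t\rangle|\le\varepsilon'\sqrt E+\|u\|\,\|\mathcal C\Theta\|.\tag{A8}$$

Use (A8) for finitely many $j$, and the bound $C\sqrt E$ for the others. Since $\|\mathcal C\Theta\|\le|g|+CE$ by (A7), we obtain

$$\|\Gamma-\gamma_\alpha\|\le C\varepsilon'E+C_{\varepsilon'}\sqrt E\,(|g|+E).$$

This proves the first inequality. By (A1), $\dot E=-2|g|^2+2(\gamma,\Gamma)$. As $\gamma(0)=0$, we have $(\gamma,\gamma_\alpha)\le\alpha|g|^2$, and so

$$\dot E\le-2(1-\alpha)|g|^2+2|g|\,\|\Gamma-\gamma_\alpha\|.$$

The first inequality, with a smaller $\varepsilon$, now gives the second. □

### A.4. Slow states

The function $w$ has modulus one on $\mathbb T$ and an analytic logarithm on $r<|\zeta|<1/r$. For $u\in H^2$, expand $u/w=\sum_{j\in\mathbb Z}\hat u_j\zeta^j$ on $r<|\zeta|<1$. This function has $L^2$ boundary limits on both circles, and $|u/w|(r\xi)=|u(r\xi)h(\xi)|$ because $\Pi=h\Pi_\alpha$. Hence

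$$\|u\|^2=\sum_j\hat u_j^2,\qquad\|u\|_\nu^2=\sum_j\alpha^j\hat u_j^2+\int|u|^2d\nu_s.\tag{A9}$$

If $u=X(\zeta)\Pi(r\zeta)$ with $X$ a polynomial of degree at most $k$, then $\hat u_j=0$ for $j>k$, so

$$\|u\|_\nu^2\ge\alpha^k\|u\|^2.\tag{A10}$$

The Szegő–Kolmogorov theorem states that, for a finite measure on $\mathbb T$, the infimum of $\int|\chi|^2$ over polynomials with $\chi(0)=1$ is the geometric mean of its absolutely continuous density (Simon, 2005, Chapter 2). It provides real polynomials $\chi_k$ of degree at most $k$, with $\chi_k(0)=1$ and $\int|\chi_k\Pi_\alpha|^2d\mu\to1$.

Put $u^{(k)}=\zeta^k\chi_k(r/\zeta)\Pi(r\zeta)$. Its coefficient $\hat u_k$ is $1$, its higher ones vanish, and $\|u^{(k)}\|_\nu^2=\alpha^k(1+o(1))$. By (A9) and the Cauchy–Schwarz inequality, uniformly in $v\in H^2$ as $k\to\infty$,

$$(v,u^{(k)})=\hat v_k+o(1)\|v\|,\qquad(v,u^{(k)})_\nu=\alpha^k\hat v_k+o(r^k)\|v\|_\nu.\tag{A11}$$

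Define the *bands* $I_k(\delta)=(e^{-\delta}\alpha^k,e^\delta\alpha^k)$. We always take $\delta<1$ small enough for their closures to be disjoint. Let $d_k(\Theta)=\min_\pm\|\Theta\pm\zeta^kw\|$.

**Lemma 4.** *For every $\delta>0$ there is $\varepsilon>0$ with the following property. If a lossless network has $E\le\varepsilon$ and $|g|\le\varepsilon E$, then $E\in I_k(\delta)$ and $d_k(\Theta)<\delta$ for some $k$.*

**Proof.** Take a sequence of networks with $E\to0$ and $|g|/E\to0$. It suffices to prove the conclusion along a subsequence. By Lemma 3 and (A7),

$$\|\mathcal C\Theta/E-\Theta\|\to0.\tag{A12}$$

Choose $k$ with $\alpha^{k+1}<E\le\alpha^k$, and assume that $E/\alpha^k\to\lambda$. Testing (A12) against $u^{(k+i)}$ gives, for every fixed integer $i$,

$$(\alpha^i/\lambda-1)\,\hat\Theta_{k+i}\to0.\tag{A13}$$

We claim that the unit vector $\hat\Theta$ is concentrated near index $k$. By (A9), $\sum_{j<k-L}\hat\Theta_j^2\le\alpha^L$. On the other side, the $j$th Taylor coefficient of $\mathcal C\Theta/E$ is $(\Theta,\zeta^j)_\nu/E=O(r^{j-k})$. So (A12) places $\Theta$ within $O(r^L)+o(1)$ of a polynomial of degree $k+L$. The Fourier series of $1/w$ converges absolutely. Hence $\limsup\sum_{j>k+2L}\hat\Theta_j^2$ tends to zero as $L\to\infty$, which proves the claim.

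With (A13), this forces $\lambda=\alpha^i$ and $|\hat\Theta_{k+i}|\to1$ for one integer $i$. □

**Lemma 5.** *There is $\delta_1>0$ such that, if $E\le4\alpha^k$ and $d_k(\Theta)\le2\delta_1$, then $\Theta$ has exactly $k$ zeros $a$ with $|a|<\sqrt r$. The sum of $\gamma(a)$ over these zeros has modulus at most $C|g|$.*

**Proof.** By (A9), $|\hat\Theta_{k+j}|\le2r^{-j}$. On $|\zeta|=\sqrt r$, with a suitable sign,

$$\Big|\frac{\pm\Theta}{\zeta^kw}-1\Big|\le2\sum_{j\in\mathbb Z}r^{j/2}\min(\delta_1,r^{-j})\le\frac12$$

if $\delta_1$ is small. So $\Lambda=\log(\pm\Theta/\zeta^k)$ is single-valued and bounded by $C$ on this circle. The argument principle gives the number of zeros. Since $\gamma(0)=0$, it also gives $\sum\gamma(a)=-\frac1{2\pi i}\oint\gamma'\Lambda\,d\zeta=O(\|\gamma\|)$. □

### A.5. Recruitment of neurons

**Lemma 6.** *There is $C_1$ such that the following holds for small enough $\delta$ and large enough $k$. On any trajectory of split matrices of size $m>k$, with $E\in I_k(\delta)$ for all $\tau\in\mathbb R$,*

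$$J-C_1\dot E/E\ge E/8 .$$

**Proof.** Let $\varepsilon_1$ be given by Lemma 4 for $\delta_1$, and take $\delta\le\delta_1$. Whenever $d_k(\Theta)\ge\delta_1$, we have $|g|>\varepsilon_1E$. Lemma 3 then gives

$$-\dot E/E\ge\tfrac34(1-\alpha)\varepsilon_1|g| .$$

But $\log E$ varies by at most $2\delta$. Every time interval on which $d_k(\Theta)\ge\delta_1$ is therefore bounded, and on it $\int|g|\,d\tau\le C\delta/\varepsilon_1$. Since $\|\dot\Theta\|\le2|g|$, a small $\delta$ ensures that $d_k(\Theta)\le2\delta_1$ at all times.

Lemma 5 now controls $k$ terms of (A4). There is at least one other term, and each is at least $E/2$. Thus

$$J\ge E/2-C|g|\ge E/4-C^2|g|^2/E .$$

Apply Lemma 3 with $C^2\varepsilon^2\le1/8$, and take $C_1=C^2/(1-\alpha)$. □

### A.6. Contraction in the last band

**Lemma 7.** *Let $\delta$ be small and $m$ large. If two lossless trajectories of size $m$ have their errors in $I_m(\delta)$ during $[0,\tau]$, then*

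$$\|q_1(\tau)-q_2(\tau)\|\le Ce^{-c\alpha^m\tau}\|q_1(0)-q_2(0)\| .$$

**Proof.** Let $\psi_\infty\in L^2(\mu)$ equal $1/h$ almost everywhere for $d\theta$, and $0$ on a Lebesgue-null set carrying $\mu_s$. By (A3), a network in the band satisfies

$$\|\psi-\psi_\infty\|_{L^2(\mu)}=O(\sqrt\delta),\qquad\phi\Pi=\prod_{j\ge0}(\psi h)(\alpha^j\zeta)=1+O(\sqrt\delta)\quad(|\zeta|\le r).\tag{A14}$$

In particular, $|p|$ is bounded above and below on $\mathbb T$. Put

$$X=q_1-q_2,\quad\chi=\phi_1-\phi_2,\quad v=\chi\Pi,\quad Y=\|\chi\Pi_\alpha\|_{L^2(\mu)},\quad N_i=(\phi_i\Pi)_\alpha .$$

Then $v(0)=0$ and $\|v\|\le Y$. On $\mathbb T$, we have $N_i=1+O(\sqrt\delta)$, $N_1-N_2=v_\alpha=O(Y)$, and $|X|=|p_1-p_2|=O(Y)$.

Consider $M=(\Theta_1,X/p_1)_\nu-(\Theta_2,X/p_2)_\nu$. In terms of $\mu$,

$$\alpha^{-m}M=\int\frac{|\chi\Pi_\alpha|^2}{|N_1|^2}\,d\mu+\int\overline{\chi\Pi_\alpha}\;\psi_2N_2\big(|N_1|^{-2}-|N_2|^{-2}\big)\,d\mu .$$

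Here $N_2(|N_1|^{-2}-|N_2|^{-2})=-2\operatorname{Re}v_\alpha+O(\sqrt\delta\,Y)$. Replace $\psi_2$ by $\psi_\infty$, and note that $\overline{\chi\Pi_\alpha}\,\psi_\infty\,d\mu=\bar v\,d\theta$. This gives

$$\alpha^{-m}M=Y^2-\sum_{j\ge1}\alpha^jv_j^2+O(\sqrt\delta\,Y^2)\ge\frac{1-\alpha}2Y^2.\tag{A15}$$

Let $V=\|X/p_1\|^2$, so that $V\le CY^2$. By (A1), $(\dot q_i/p_i,X/p_i)=-(\Theta_i,X/p_i)_\nu$. Differentiate $V$, and replace the weight $|p_1|^{-2}$ by $|p_2|^{-2}$ in the term containing $\dot q_2$. These weights differ by $O(|X|)$, so

$$\dot V\le-2M+C\int(|\gamma_1|+|\gamma_2|)|X|^2d\theta\le-(1-\alpha)\alpha^mY^2+C(|g_1|+|g_2|)Y\sqrt V .$$

Young's inequality yields

$$\dot V\le\big[-c\alpha^m+C\alpha^{-m}(|g_1|^2+|g_2|^2)\big]V .$$

By Lemma 3, $\int_0^\tau|g_i|^2\le C\alpha^m+C\varepsilon^2\alpha^{2m}\tau$, where $\varepsilon$ is as small as we wish for large $m$. Gronwall's inequality finishes the proof. □

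### A.7. Proof of the theorem

Fix a small $\delta$ and let $m$ be large, independently of the initial value. The limit set $\Omega$ of an admissible trajectory is compact, connected and invariant.

*The error becomes small.* If $J>0$ throughout $\Omega$, then $|D|$ grows without bound, which is impossible. By Lemmas 1 and 2, $\Omega$ therefore contains a point with $0<E\le C/m$.

*The limit set lies in one band.* Let $\lambda$ be a sufficiently small positive number outside the bands. By Lemmas 3 and 4, $\dot E<0$ at every point of $\Omega$ where $E=\lambda$. At late times, the trajectory can thus cross the level $\lambda$ only downwards, and it ends on one side of it. But an orbit of $\Omega$ meeting this level would visit both sides. Hence $\lambda\notin E(\Omega)$. The interval $E(\Omega)$ lies in one band $I_k(\delta)$, where $\alpha^k\le C/m$. By (A3), $k\le m$.

*This band is the last one.* If $k<m$, Lemma 6 applies on $\Omega$. Then $\log|D|-C_1\log E$ tends to $+\infty$ along the trajectory, although it is bounded above near $\Omega$. So $k=m$, and (A3) shows that no point of $\Omega$ has silent neurons.

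*The limit is unique.* Take two points in such limit sets, and follow their orbits backwards for a time $\tau$. Lemma 7, with $\tau\to\infty$, shows that they have the same polynomial, $q_m$. By invariance and (A1), $g=0$ there. Let $W_m$ be a corresponding network.

*It is the only solution.* In the basis of the rows of $U$, $\Sigma(W_m)=\operatorname{diag}(S,E)$. The matrix $S$ represents the form $\|u\|_\nu^2$ on $K$. By (A14), $1/p=\Pi(r\zeta)(1+O(\sqrt\delta))$ on the closed disc. So (A10) gives

$$S\ge(1-O(\sqrt\delta))\,\alpha^{m-1}I>E\,I,$$

and $W_m$ is a solution. Conversely, any solution has $S\ge E\,I>0$. It is an admissible equilibrium, hence its own limit set. This proves (a).

*Rate.* From here to the end of this appendix, implied constants may depend on $m$. Near the rotations of $W_m$, we have $S\ge\alpha^mI$, so $\Delta$ decays at rate $2\alpha^m$ by (A6). Compare $W$ with the lossless matrix $(WW^T)^{-1/2}W$. This shows that $q$ obeys (A1) up to $O(\|\Delta\|)$, and that $\dot W=O(\|q-q_m\|+\|\Delta\|)$. By Lemma 7, the linearization of (A1) at $q_m$ decays at rate $c\alpha^m$. Hence the set of solutions is asymptotically stable, and $\dot W$ decays exponentially. This proves (b), with a smaller $c$.

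*The on-line rule.* We use the ODE method (Kushner & Yin, 2003). Fix $\beta$ with $\max(1,\|W(0)\|)<\beta<1/r$. Let $\Psi_t(W)$ be the update direction in (2), computed from the stationary state of the frozen network $W$. On $\|W\|\le\beta$, it is uniformly bounded and Lipschitz, and its mean $\Psi(W)$ is the right side of (3). By the ergodic theorem, almost surely,

$$\sup_{\|W\|\le\beta}\Big\|\sum_{j\le t}\big(\Psi_j(W)-\Psi(W)\big)\Big\|=o(t).$$

While the iterates remain in this ball, the true and frozen states differ by $O((\beta r)^t+\eta_t)$. Over a block in which $t+t_0$ grows by a factor $1+\varepsilon$, the weights therefore change by $\varepsilon\Psi(W)+O(\varepsilon^2)+o(1)$, as $t+t_0\to\infty$. By Gronwall's inequality, the iterates follow (3) on each window of fixed learning time, with an error that tends to zero in the same limit.

For large $t_0$, a first window brings the iterates close to the set of solutions. Asymptotic stability, applied on successive windows, keeps them there and drives the distance to zero. □

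## Appendix B. Proof of Theorem 2

Since $\delta$ was arbitrarily small in A.7, $E(W_m)/\alpha^m\to1$. By (A10) and the minimax principle, $\lambda_k\ge\alpha^k$. Thus

$$\frac{\alpha^m}{1-\alpha}\le E_m^*\le E_\alpha(W_m)=\frac{E(W_m)}{1-\alpha},$$

which proves (a).

Eq. (A14) gives the limit of $p$ in (c). The traces follow by taking logarithms, because the Taylor coefficients of $\log h$ are the Fourier coefficients of $\log f$ of positive index.

For (b), the signal $r^k\bar x_{t-k}$ is represented by the projection of $\zeta^k$ on $K$. The functions $\zeta^i\Theta$ are an orthonormal basis of the complement of $K$. If $\Theta_l$ are the Taylor coefficients of $\Theta$, then

$$x_{t-k}-\bar x_{t-k}=r^{-k}\sum_{i=0}^k\Theta_{k-i}\,r^is_{t-i}.$$

By (c), $\zeta^{-m}\Theta=\bar p/p\to w$ on $\mathbb T$, so $\Theta_{m+l}\to w_l$. By (A14), the spectral measure $|\psi|^2\mu$ of $s_t/r^m$ tends to $d\theta$ in total variation. Put $k=m+j$. Since $|\Theta_l|\le1$, dominated convergence gives $e_{m+j}\to\sum_{i\ge0}\alpha^{i-j}w_{j-i}^2$. □

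## Appendix C. Proof of Theorem 3

### C.1. Scalar inputs

A minimum exists by compactness. For orthonormal rows, $E=\operatorname{var}(x)-(1-\alpha)\operatorname{tr}S$. If there is a silent neuron, turn its row slightly towards $(\ell_0,\ell^T,0)$. The active neurons are unaffected and the silent block now receives $s_t$, so $E$ decreases. Every local minimum is therefore lossless, and critical as a function of $q$.

For $\deg X<m$, put $X^\sharp(\zeta)=\zeta^mX(1/\zeta)$. Criticality means that

$$\int\frac Xq\,d\rho=\int\frac{X^\sharp}p\,d\rho\tag{C1}$$

for all real $X$, and hence for all complex $X$. Taking $X=aq/(\zeta-a)$, with $q(a)=0$, gives

$$\int\Big(\frac a{a-\omega}+\frac1{1-a\omega}-1\Big)d\rho=0 .$$

By (A5), this requires $|a|<r$. Hence $E\le C\kappa^{2m}$. Criticality also gives $\dot E=0$, so Lemmas 3 and 4 apply for large $m$. The zero count of Lemma 5 then shows that $E\in I_m(\delta)$.

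Take two critical points, with the notation of Lemma 7. Subtracting their equations (C1) gives

$$\alpha^{-m}M=\int v_\alpha\Big(\frac{|\psi_1|^2}{N_1}-\frac{|\psi_2|^2}{N_2}\Big)d\mu .$$

We have $\psi_1-\psi_2=(\chi\Pi_\alpha-\psi_2v_\alpha)/N_1$. By (A14), the right side equals, up to $O(\sqrt\delta\,Y^2)$,

$$\int v_\alpha\big[2\operatorname{Re}(v-v_\alpha)-v_\alpha\big]d\theta=\sum_{j\ge1}(\alpha^j-\alpha^{2j})v_j^2 .$$

Compare this with (A15). Since $2\alpha^j-\alpha^{2j}\le1-(1-\alpha)^2$, we find $(1-\alpha)^2Y^2\le C\sqrt\delta\,Y^2$. For small $\delta$, this forces $Y=0$ and $q_1=q_2$. □

### C.2. Vector inputs

Now $s_t\in\mathbb R^n$. Let $R$ be its covariance, so that $E=\operatorname{tr}R$. The rational matrix $\Theta$ is unitary on $\mathbb T$ and the input has full rank, so $E>0$. At a solution, $\langle y_ts_t^T\rangle=0$ and $S\ge\|R\|I$. Thus the network is controllable. Also $E\to0$, since $\operatorname{tr}S$ is bounded.

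As in the scalar case, $(y_t,s_t,rs_{t-1},r^2s_{t-2},\dots)$ lists the coordinates of $(r^kx_{t-k})_{k\ge0}$ in an orthonormal basis. Its covariance with $s_t$ is therefore $O(E)$. The argument of (A8) gives $\langle x_{t+j}s_t^T\rangle=o(\sqrt E)$ for each $j\ge1$.

Fix $j\ge1$, and let $u$ be a linear function of $y_t$, or of $s_t$, with unit variance. It is a combination of $y_{t-j}$ and $x_{t-j+1},\dots,x_t$. The coefficients of these inputs are bounded, because their errors of prediction from time $t-j$ have a nonsingular joint covariance. Hence $\langle u\,s_{t-j}\rangle=o(\sqrt E)$, uniformly in $u$.

For fixed $L$, the covariance of $(y_t,s_t,\dots,r^Ls_{t-L})$ is consequently at least

$$\operatorname{diag}\big((1-o(1))S,\ R-o(E)I,\ \dots,\ \alpha^LR-o(E)I\big).$$

It is a compression of $\mathcal C$. By interlacing and $S\ge\|R\|I$, we get $E_m^*\ge(1-o(1))E\sum_{j\le L}\alpha^j$. Let $L\to\infty$, and recall that $E_m^*\le E_\alpha=E/(1-\alpha)$. □

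## Appendix D. Proof of Theorem 4

We construct a supercritical Hopf bifurcation of (A1), with $\alpha=1-\varepsilon$ close to one.

### D.1. Choice of the input

When $q$ has distinct nonzero real zeros $a_1,a_2,a_3$, Eqs. (A1) and (A2) become

$$P(a)\dot a=u(a),\qquad P_{ij}=\frac1{1-a_ia_j},\qquad u_i=\int\frac{|\Theta|^2}{\omega-a_i}\,d\nu .$$

The matrix $P$ is positive definite, and

$$|\Theta(\omega)|^2=\prod_j\frac{(\omega-a_j)(\alpha-a_j\omega)}{(1-a_j\omega)(\omega-\alpha a_j)}.\tag{D1}$$

Fix such a point $a^0$, with polynomial $q_0$ and Blaschke product $\Theta_0$. For a real polynomial $V$ with small coefficients, choose

$$d\nu=\frac{d\rho_0}{|\Theta_0|^2},\qquad d\rho_0=\big(1+2\operatorname{Re}\,\omega V(\omega)\big)d\theta .$$

This spectral density is even, positive and rational. It is realized by applying a stable filter to independent signs. Note that $\int d\rho_0=1$, and that $\int d\rho_0/(\omega-\zeta)=V(\zeta)$ for $|\zeta|<r$.

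If $V$ vanishes at each $a_j^0$, then $a^0$ is an equilibrium. Differentiating (D1) and using partial fractions gives, at $a=a^0$,

$$\frac{\partial u_i}{\partial a_j}=\frac1{1-a_ia_j}-\frac1{\alpha-a_ia_j}+\alpha V(\alpha a_j)\Big(\frac{a_j}{1-a_ia_j}+\frac1{\alpha a_j-a_i}\Big).\tag{D2}$$

Take $V=\varepsilon V_d$, where $V_d$ is the polynomial of degree at most five with $V_d(a_j^0)=0$ and $V_d'(a_j^0)=-d_j$. The field $u/\varepsilon$ extends smoothly to $\varepsilon=0$, where its components are

$$V_d(a_i)+\sum_j\Big(\frac{a_j^0}{1-a_ia_j^0}-\frac{a_j}{1-a_ia_j}\Big).\tag{D3}$$

This limit is a gradient, since its Jacobian is symmetric.

### D.2. Imaginary eigenvalues

In this subsection we write $a$ for $a^0$. By (D2), the Jacobian of $u/\varepsilon$ is

$$-\big[(1-a_ia_j)^{-2}\big]-\operatorname{diag}(d)+\varepsilon(X+X')+O(\varepsilon^2),$$

where $X'$ is symmetric, $X_{ii}=0$, and

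$$X_{ij}=d_j\Big(\frac{a_j^2}{1-a_ia_j}+\frac{a_j}{a_j-a_i}\Big)\qquad(i\ne j).$$

Define $n_i>0$ by $n_in_j=(1-a_ia_j)^{-2}$ for $i\ne j$. For $d_j=d_j^0:=n_j^2-(1-a_j^2)^{-2}$, the leading matrix is $-nn^T$. The skew part of $X$ is nonzero on the plane $n^\perp$ provided that

$$n_1(X_{23}-X_{32})+n_2(X_{31}-X_{13})+n_3(X_{12}-X_{21})\ne0 .$$

At $a=(0,s,t)$, with $0<s<t<1$, this expression equals

$$\frac{st\,[T(s,t)-T(t,s)]}{(1-st)^3},\qquad T(s,t)=(2-s^2-st)\Big(1+\frac{2s^3(t-s)}{(1-s^2)^2}\Big).$$

It is positive, because $T(s,t)>2-s^2-st>2-t^2-st>T(t,s)$. By continuity, we may fix $a^0$ nearby with $a_1^0\ne0$.

Choose a $3\times2$ matrix $Y$ with $n^TY=0$ and $Y^TPY=I$. Its rows are pairwise independent, since no $n_i$ vanishes. So $Y^T\operatorname{diag}(d')Y$ ranges over all symmetric $2\times2$ matrices. Put $d=d^0+\varepsilon d'$, with $d'$ affine in a parameter $\lambda$, so that

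$$Y^T\big(X+X'-\operatorname{diag}d'\big)Y=\begin{pmatrix}\lambda&-\vartheta\\\vartheta&\lambda\end{pmatrix}.$$

Here $X$ and $X'$ are evaluated at $d^0$. We may assume $\vartheta>0$.

The Jacobian $\mathcal J$ of $P^{-1}u/\varepsilon$ has one eigenvalue near $-n^TP^{-1}n<0$. The other two are $\varepsilon(\lambda\pm i\vartheta+O(\varepsilon))$, smoothly in $(\lambda,\varepsilon)$. For small $\varepsilon$, they cross the imaginary axis transversally at some $\lambda=O(\varepsilon)$, with frequency $\varpi\sim\varepsilon\vartheta$. There, we may choose $v,v'$ with $\mathcal Jv=i\varpi v$, $v'^*\mathcal J=i\varpi v'^*$ and $v'^*v=1$, such that

$$v\to v^0=Y(1,-i)^T/\sqrt2,\qquad v'\to Pv^0\qquad(\varepsilon\to0).$$

### D.3. Stability of the cycle

Let $B_2$ and $B_3$ be the second and third derivatives of $P^{-1}u/\varepsilon$ at the equilibrium. The Hopf theorem (Kuznetsov, 2004, Chapters 3 and 5) gives an exponentially attracting periodic orbit, for nearby $\lambda$ on the unstable side, if

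$$L_1=\operatorname{Re}v'^*\Big[B_3(v,v,\bar v)-2B_2\big(v,\mathcal J^{-1}B_2(v,\bar v)\big)+B_2\big(\bar v,(2i\varpi-\mathcal J)^{-1}B_2(v,v)\big)\Big]<0 .$$

Expanding in eigenvectors gives

$$L_1=\varpi^{-1}\operatorname{Re}(ig_{20}g_{11})+O(1),\qquad g_{20}=v'^*B_2(v,v),\quad g_{11}=v'^*B_2(v,\bar v).$$

The limit (D3) is a gradient, and its Jacobian annihilates $v^0$. So $g_{20}$ and $g_{11}$ tend to the values of one real symmetric trilinear form at $(\bar v^0,v^0,v^0)$ and $(\bar v^0,v^0,\bar v^0)$. These values are conjugate. Hence $L_1=o(1/\varepsilon)$.

Now add to $V$ the polynomial

$$-\beta\,q_0'(\zeta)\,q_0(\zeta)\prod_j(\zeta-\alpha a_j^0)^2,$$

with $\beta>0$ fixed and small enough to keep $\rho_0$ positive. By (D1), the integrand $|\Theta/\Theta_0|^2/(\omega-a_i)$ and its derivatives in $a$ of order at most two are, at $a^0$, linear combinations of

$$1,\qquad(\omega-a_j^0)^{-1},\qquad(\omega-\alpha a_j^0)^{-1},\qquad(\omega-\alpha a_j^0)^{-2}$$

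and their conjugates. The added measure annihilates all these functions. So the equilibrium, $\mathcal J$ and $B_2$ are unchanged.

As $\varepsilon\to0$, the addition to $u_i$ tends smoothly to $-\beta q_0'(a_i)q_0(a_i)^3$. Therefore

$$\varepsilon L_1\to-6\beta\sum_iq_0'(a_i^0)^4\,|v_i^0|^4<0,$$

and (A1) has an attracting cycle for small $\varepsilon$ and suitable $\lambda$.

Finally, the lossless matrices over this cycle form a compact set on which $S>0$. Near it, $\Delta$ decays exponentially by (A6), and $q$ obeys (A1) up to $O(\|\Delta\|)$. Hence $q$ approaches the cycle from a whole neighbourhood in the space of weights. The cycle contains no equilibrium, so these weights do not converge. □

## References

Baratchart, L., & Yattselev, M. (2009). Asymptotic uniqueness of best rational approximants to complex Cauchy transforms in $L^2$ of the circle. arXiv:0909.0461.

Bordelon, B., Cotler, J., Pehlevan, C., & Zavatone-Veth, J. A. (2025). Dynamics of learning to integrate in linear recurrent neural networks. arXiv:2503.18754.

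Fisher, S. D., & Micchelli, C. A. (1980). The $n$-width of sets of analytic functions. *Duke Mathematical Journal*, *47*, 789–801.

Heuberger, P. S. C., Van den Hof, P. M. J., & Wahlberg, B. (Eds.). (2005). *Modelling and identification with rational orthogonal basis functions*. Springer.

Hutson, V. (1984). A theorem on average Liapunov functions. *Monatshefte für Mathematik*, *98*, 267–275.

Kushner, H. J., & Yin, G. G. (2003). *Stochastic approximation and recursive algorithms and applications* (2nd ed.). Springer.

Kuznetsov, Y. A. (2004). *Elements of applied bifurcation theory* (3rd ed.). Springer.

Lipshutz, D., & Lipshutz, R. J. (2026). Global stability of a Hebbian/anti-Hebbian network for principal subspace learning. arXiv:2601.13170.

Oja, E. (1989). Neural networks, principal components, and subspaces. *International Journal of Neural Systems*, *1*(1), 61–68.

Parfenov, O. G. (1982). Asymptotics of singular numbers of imbedding operators for certain classes of analytic functions. *Mathematics of the USSR-Sbornik*, *43*(4), 563–571.

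Parfenov, O. G. (1984). Asymptotic behavior of the singular numbers of the imbedding operator of the Hardy class $H^2$ into the weight space $L_2(D_r,\mu)$. *Mathematical Notes*, *35*(5), 386–389.

Simon, B. (2005). *Orthogonal polynomials on the unit circle, Part 1*. American Mathematical Society.

Sperduti, A. (2006). Exact solutions for recursive principal components analysis of sequences and trees. In *Artificial Neural Networks – ICANN 2006*. Springer.

Tsuzuki, D., & Ohki, K. (2025). Global convergence of Oja's component flow for general square matrices and its applications. arXiv:2510.00801.

Voegtlin, T. (2005). Recursive principal components analysis. *Neural Networks*, *18*, 1051–1063.

Yan, W.-Y., Helmke, U., & Moore, J. B. (1994). Global analysis of Oja's flow for neural networks. *IEEE Transactions on Neural Networks*, *5*(5), 674–683.
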